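\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Ergodicity of adaptive delayed acceptance MCMC on unbounded parameter spaces, with a sharp condition on the forward map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive delayed acceptance samples the posterior of an inverse problem by screening proposals with a reduced model whose error is learned during the run. Its existing convergence theorem requires compact parameter and adaptation spaces. We remove both requirements for posteriors satisfying a weighted Poincar\'e inequality and mild growth conditions, without any assumption on the accuracy of the reduced model. We obtain convergence in total variation at rate $n^{-1+\epsilon}$, a strong law at rate $n^{-1/2+\epsilon}$, and a central limit theorem that does not need the adaptation to converge.
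The state-dependent error model, which is the most efficient in practice, needs one further condition. For bounded proposal covariances it suffices that the local oscillation of the forward map be $o(\sqrt R)$ where the negative log-posterior is at most $R$. This order is sharp. For every $\epsilon>0$ we construct a problem with a Gaussian prior and oscillation at most $\epsilon\sqrt R$ on which the algorithm escapes to infinity with positive probability.
\end{abstract}

\section{Introduction}

In Bayesian inverse problems, most of the cost of Markov chain Monte Carlo (MCMC) lies in evaluating the forward map. The delayed acceptance (DA) algorithm of Christen and Fox~\cite{CF} avoids many of these evaluations by first testing each proposal against a cheap reduced model. Cui, Fox and O'Sullivan~\cite{CFO} developed an adaptive version (ADA), which fits a Gaussian model to the error of the reduced model as sampling proceeds. They give five approximations to the posterior. The fifth corrects the reduced model at the current state and learns the covariance of the remaining error from the transitions of the chain. It performs best in their experiments.

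The ergodicity result for ADA \cite[Theorems 2 and 3, Corollary 1]{CFO} verifies the conditions of Roberts and Rosenthal~\cite{RR}; see also~\cite{FCN}. It assumes that the parameters, the proposal index and the error model all range over compact sets, and it gives no rate of convergence or central limit theorem. In particular it excludes Gaussian priors. The adaptive DA algorithm of Sherlock, Golightly and Henderson~\cite{SGH} is analyzed under a comparable restriction, namely mixing with a fixed kernel that satisfies a global minorization condition.

The general theory of adaptive MCMC does not close this gap. On unbounded spaces it uses drift or contraction conditions that hold across the family of kernels~\cite{AM,SV,AF,FMP,BR,HR}, or switches the adaptation off outside a compact set~\cite{Craiu}. Chotard~\cite{Chotard} recently replaced compactness by boundedness in probability of the state and the adaptation index, leaving that boundedness to be verified. For DA this is the main difficulty. Even with a Gaussian target, a Gaussian approximation that is slightly too narrow destroys geometric ergodicity~\cite{BGLR,SL}.

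In this paper we prove stability of ADA directly, and deduce ergodicity with rates and a central limit theorem (Theorem~\ref{th:main}). The state and the error model are not truncated, and no fixed kernel is mixed in. Our main concern is the fifth approximation, which behaves differently from the other four. Each accepted move alters the error covariance, and this can prevent the move from being reversed. We give a growth condition that rules out a cumulative effect, and that can be checked on the forward map alone. Theorem~\ref{th:escape} shows that its order cannot be improved.

The stability proof uses time reversal, in the manner of the work relations of Jarzynski~\cite{Jar} and Crooks~\cite{Crooks} and their extension to feedback~\cite{SU}. Integrating over the accumulated statistics is related to the product-form invariant measures of certain self-interacting diffusions~\cite{BBCH}. We bound the work with a determinant inequality from stochastic regression~\cite{LW}. The later steps follow established methods: weak Poincar\'e inequalities~\cite{RW,ALPW}, coupling~\cite{RR}, and the Poisson equation~\cite{AM} with slowly growing constants~\cite{SV}.

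Section~\ref{sec:da} fixes notation for the posterior and the DA kernel, and Section~\ref{sec:approx} describes the approximations and their adaptation. Section~\ref{sec:erg} states and proves the ergodicity theorem. Section~\ref{sec:ex} constructs the example of escape, and Section~\ref{sec:dis} discusses the scope of the results.

\section{Posterior distribution and delayed acceptance}
\label{sec:da}

\subsection{The posterior}

Let the parameter space $\X\subseteq\R^d$ be closed and convex with nonempty interior. The prior density on $\X$ is proportional to $e^{-V}$, with $V\ge0$. The forward map is $F:\X\to\R^m$, the reduced model is $F^*$, and the model reduction error is $B=F-F^*$. The observation noise is additive and Gaussian. After an affine change of coordinates in data space, the data are $0$ and the noise covariance is $I$. The posterior is then
\[
\pi(x)\propto e^{-U(x)},\qquad U=V+\tfrac12|F|^2 .
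\]
We write $\pi g=\int g\,\dd\pi$ and $|u|_\Lambda^2=u^\top\Lambda u$. A map $\phi$ is \emph{polynomially Lipschitz} if
\[
|\phi(z)-\phi(z')|\le C(1+|z|+|z'|)^C|z-z'| .
\]
Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model, the starting point and any fixed exponents.

\subsection{The transition kernel}

Let $q$ be a symmetric proposal density and $\pi_x^*$ an approximation to $\pi$ that may depend on the current state $x$. Put $\ell(x,y)=\log\pi^*_x(x)-\log\pi^*_x(y)$. DA promotes a proposal $y\in\X$ with probability $e^{-\ell(x,y)^+}$ and then applies a Metropolis--Hastings correction. Proposals outside $\X$ are rejected. The overall acceptance probability $a$ is given by
\begin{equation}\label{eq:a}
-\log a(x,y)=\max\big\{\ell(x,y)^+,\ U(y)-U(x)+\ell(y,x)^+\big\}.
\end{equation}
Let $p(x,y)=q(x,y)a(x,y)$ for $y\ne x$, and let $p(x,x)$ be the probability of rejection. The transition kernel is
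\[
K(x,\dd y)=p(x,y)\,\varrho(x,\dd y),\qquad \varrho(x,\dd y)=\dd y+\delta_x(\dd y),
\]
and it satisfies detailed balance, $e^{-U(x)}p(x,y)=e^{-U(y)}p(y,x)$.

\section{Approximate posteriors and their adaptation}
\label{sec:approx}

The chain starts at a given point $X_1\in\X$. With $z(x)=(x,B(x))$ and $b_k=B(X_{k+1})-B(X_k)$, the adaptation index is $\theta_n=(\nu_n,\xi_n)$, where
\[
\nu_n=\frac1n\sum_{k=1}^nH_1(X_k),\quad H_1=(z,zz^\top),\qquad
\xi_n=\frac1n\sum_{k=1}^{n-1}b_kb_k^\top .
\]
Thus $\nu_n$ is an average over states and $\xi_n$ is an average over transitions. The index lies in
\[
\Theta=\{(\bar z,M):M\succeq\bar z\bar z^\top\}\times\{\xi:\xi\succeq0\}.
\]
This is a closed convex set with nonempty interior in a Euclidean space of vectors and symmetric matrices. The update is
\begin{equation}\label{eq:update}
(n+1)\theta_{n+1}=n\theta_n+H(X_n,X_{n+1}),
\end{equation}
where $H(x,y)=\big(H_1(y),\,(B(y)-B(x))(B(y)-B(x))^\top\big)\in\Theta$.

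The five approximations of~\cite{CFO} have the form
\[
\pi^*_{\theta,x}(y)\propto\exp\big[-V(y)-\tfrac12|F^*(y)+\mu|^2_\Lambda\big],\qquad\Lambda=(I+\Sigma)^{-1},
\]
with the following choices.\footnote{We divide all averages by $n$. In Approximation 3 we use the empirical versions of the posterior moments that define it in~\cite{CFO}; the recursion displayed there is written in terms of increments.}
\begin{center}
\begin{tabular}{cll}
\toprule
Approximation & $\mu$ & $\Sigma$\\
\midrule
1 & $0$ & $0$\\
2 & fixed & fixed\\
3 & empirical mean of the $B(X_k)$ & empirical covariance of the $B(X_k)$\\
4 & $B(x)$ & $0$\\
5 & $B(x)$ & $\xi$\\
\bottomrule
\end{tabular}
\end{center}
Only Approximation 5 depends on $\xi$. For it,
\begin{equation}\label{eq:l5}
\ell_\theta(x,y)=V(y)-V(x)+\Delta^\top\Lambda\big(F(x)+\tfrac12\Delta\big),\qquad\Delta=F^*(y)-F^*(x).
\end{equation}

The proposal is $q_\nu(x,\cdot)=\mathcal N(x,Q(\nu))$, where $Q$ is polynomially Lipschitz and $Q\succeq c_0I$ for some $c_0>0$. This includes the adaptive Metropolis (AM) proposal~\cite{HST}, for which $Q$ is a multiple of the empirical covariance plus a positive multiple of $I$. We call the proposal \emph{bounded} if $\sup_\nu|Q(\nu)|<\infty$. Fixed proposals are bounded, as is AM with capped eigenvalues.

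Subscripts $\theta$ denote the resulting quantities of Section~\ref{sec:da}. ADA draws $X_{n+1}\sim K_{\theta_n}(X_n,\cdot)$ and then applies~\eqref{eq:update}.

\section{Ergodicity of adaptive delayed acceptance}
\label{sec:erg}

\subsection{Conditions and main result}

We replace compactness by the following conditions.
\begin{enumerate}
\item[(C1)] $V$, $F$ and $F^*$ are polynomially Lipschitz, and $U(x)\ge c|x|^\alpha-C$ for some $\alpha>0$.
\item[(C2)] $\Var_\pi f\le C\int(1+|x|)^C|\nabla f|^2\,\dd\pi$ for all bounded smooth $f$ with bounded gradient.
\end{enumerate}
Neither condition relates $F^*$ to $F$. Under (C1), $\ell_\theta(x,y)$ is polynomially Lipschitz in $(\theta,x,y)$ for all five approximations, because $\Sigma\mapsto(I+\Sigma)^{-1}$ is Lipschitz on positive semidefinite matrices.

For Approximation 5 we also need the oscillation
\begin{equation}\label{eq:omega}
\omega(R)=\sup\ \min\big\{|F(y)-F(x)|,\ |F^*(y)-F^*(x)|\big\}.
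\end{equation}
The supremum is over pairs with $U(x),U(y)\le R$. If the proposal is bounded, it is further restricted to $|x-y|\le\log R$. Since $|F|^2\le2U$, we always have $\omega(R)\le2\sqrt{2R}$.

For a quantity of interest $g$, let $\overline g_n=n^{-1}\sum_{k\le n}g(X_k)$. Its asymptotic variance under the fixed kernel $K_\theta$ is
\[
\sigma^2(\theta)=\Var_\pi g+2\sum_{t\ge1}\operatorname{Cov}_\pi(g,K_\theta^tg).
\]

\begin{theorem}\label{th:main}
Suppose that (C1) and (C2) hold, and that one of the following is true.
\begin{enumerate}
\item[(i)] The approximation depends on $\theta$ only through $\nu$, and $\ell$ is polynomially Lipschitz in $(\nu,x,y)$. This includes Approximations 1--4.
\item[(ii)] Approximation 5 is used, and $\omega(R)=o(\sqrt R)$ as $R\to\infty$.
\end{enumerate}
Then for every starting point, every $\epsilon>0$ and every measurable $g$ of polynomial growth:
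\begin{enumerate}
\item $\|\PP(X_n\in\cdot)-\pi\|_{TV}=O(n^{-1+\epsilon})$.
\item $\overline g_n-\pi g=o(n^{-1/2+\epsilon})$ almost surely.
\item If $g$ is not a.e.\ constant, then $\overline\sigma_n^2=n^{-1}\sum_{k\le n}\sigma^2(\theta_k)$ is almost surely bounded away from $0$ and $\infty$, and
\[
\sqrt n\,(\overline g_n-\pi g)/\overline\sigma_n\ \Longrightarrow\ \mathcal N(0,1).
\]
In case (i), $\overline\sigma_n^2$ converges almost surely to the value of $\sigma^2$ at $\nu=\pi H_1$.
\end{enumerate}
\end{theorem}

The proof has two independent parts. Theorems~\ref{th:work} and~\ref{th:stable} show that the state and the index grow more slowly than any power of $n$. Theorem~\ref{th:mix} shows that a fixed kernel mixes in a time polynomial in their size. The hypotheses of Theorem~\ref{th:main} are in force until its proof is complete. We start with some elementary bounds.

\begin{lemma}\label{lem:reg}
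The function $\log a_\theta(x,y)$ is polynomially Lipschitz in $(\theta,x,y)$, and
\begin{equation}\label{eq:upper}
p_\theta(x,y)\le Ce^{U(x)-U(y)}\qquad(y\ne x).
\end{equation}
Fix $s\ge0$. If $r\ge2$ and $|x|,|\theta|,|\theta'|\le r$, then
\begin{enumerate}
\item[(a)] $p_\theta(x,y)\ge r^{-C}$ for $y\in\X$ with $0<|y-x|\le r^{-C}$;
\item[(b)] $\int(1+|y|)^s\,|K_\theta-K_{\theta'}|(x,\dd y)\le r^C|\theta-\theta'|$;
\item[(c)] $\int(1+|y|)^sK^t_\theta(x,\dd y)\le(rt)^C$ for all $t\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims follow from~\eqref{eq:a} and $q_\nu\le C$. We have $c_0I\preceq Q(\nu)\preceq r^CI$ and $a_\theta(x,x)=1$, which gives (a).

For covariances $\succeq c_0I$, the derivative of a Gaussian density with respect to its covariance is at most $C(1+|y-x|^2)$ times that density. Part (b) follows by integrating $|q_\nu-q_{\nu'}|+q_\nu|a_\theta-a_{\theta'}|$, whose integral also bounds the change in the rejection probability. For (c), the displacement in $t$ steps is at most the sum of the lengths of $t$ Gaussian increments.
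\end{proof}

\subsection{Stability}

Let $\theta_i^+=(\nu_i,\ \xi_i+b_ib_i^\top/i)\in\Theta$, and define the \emph{work} at step $i$ by
\[
w_i=\log a_{\theta_i}(X_i,X_{i+1})-\log a_{\theta_i^+}(X_i,X_{i+1}).
\]
It measures how much recording a transition changes the acceptance probability of that same transition. It vanishes at rejections, and it vanishes identically in case (i). The next result says that the chain cannot climb far in $U$ without work.

\begin{theorem}\label{th:work}
For each $s>0$ there is $C$ such that, for every $N\ge2$, the following holds with probability at least $1-N^{-s}$. For all $j<k\le N$ with $X_{j+1}\ne X_j$ and $\max_{i\le k}|X_i|\le N$,
\begin{equation}\label{eq:work}
U(X_k)-U(X_j)\le\sum_{j<i<k}w_i+C\log N .
\end{equation}
\end{theorem}

\begin{proof}
Fix $j<k$ and condition on a history with $X_j=x$ and $\max_{i\le j}|X_i|\le N$. Then $|\theta_j|\le N^C$. For $\vartheta\in\Theta$, let $\PP_\vartheta$ be the law of $(X_{j+1},\dots,X_k)$ when the algorithm is restarted at time $j$ from $(x,\vartheta)$. Let $W_\vartheta$ be the sum in~\eqref{eq:work}, computed along a path from this initial index. Let $\Omega$ be the set of paths with $x_{j+1}\ne x$ and all $|x_i|\le N$.

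Fix a ball $\mathcal B\subset\Theta$. For $0<\eta<1$ put $\mathcal D=(1-\eta)\theta_j+\eta\mathcal B\subset\Theta$. We claim that, with $C$ independent of $\eta$,
\begin{equation}\label{eq:J}
J:=\int_{\mathcal D}\E_\vartheta\big[\mathbf 1_\Omega\,e^{U(X_k)-U(x)-W_\vartheta}\big]\,\dd\vartheta\le N^C .
\end{equation}

First, $e^{-w_i}p_{\theta_i}(x_i,x_{i+1})=p_{\theta_i^+}(x_i,x_{i+1})$. For a move this holds because the proposal does not depend on $\xi$. For a rejection it holds because $\theta_i^+=\theta_i$. Now apply~\eqref{eq:upper} to the first transition and detailed balance to the others. Since $\dd u\,\varrho(u,\dd v)=\dd v\,\varrho(v,\dd u)$, we obtain
\[
J\le C\int_{\mathcal D}\dd\vartheta\int\mathbf 1_\Omega\,\dd x_k\prod_{i=j+1}^{k-1}p_{\theta_i^+}(x_{i+1},x_i)\,\varrho(x_{i+1},\dd x_i).
\]
For each fixed path, change variable from $\vartheta$ to the final total
\[
S=k\theta_k=j\vartheta+\sum_{l=j}^{k-1}H(x_l,x_{l+1}).
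\]
Then $\dd\vartheta=j^{-\dim\Theta}\dd S\le\dd S$, and $|S|\le N^C$ on $\Omega$. In the new variables,
\[
i\theta_i^+=S-\sum_{l=i+1}^{k-1}H(x_l,x_{l+1})-\big(H_1(x_{i+1}),0\big).
\]
This depends only on $S$ and $x_{i+1},\dots,x_k$. Set $p_\theta=0$ for $\theta\notin\Theta$, and drop all constraints except $|S|\le N^C$ and $|x_k|\le N$. We may then integrate out $x_{j+1},x_{j+2},\dots,x_{k-1}$ in this order, each integral being at most $1$. What remains is the volume available to $(S,x_k)$. This proves~\eqref{eq:J}.

Next we compare $\vartheta\in\mathcal D$ with the true index $\theta_j$. As long as a path stays in the ball of radius $N$, the two resulting sequences of indices are bounded by $N^C$ and differ by at most $|\vartheta-\theta_j|\le\eta N^C$. The same is true of the $\theta_i^+$. Lemma~\ref{lem:reg} and a step-by-step coupling give
\[
|W_\vartheta-W_{\theta_j}|\le\eta N^C\ \text{ on }\Omega,\qquad
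\sup_{E\subseteq\Omega}|\PP_\vartheta(E)-\PP_{\theta_j}(E)|\le\eta N^C .
\]
Take $\eta$ to be a fixed negative power of $N$ that makes both bounds at most $N^{-s-2}$. The volume of $\mathcal D$ is then at least $N^{-C}$. So for some $\vartheta\in\mathcal D$ the expectation in~\eqref{eq:J} is at most $N^{C}$. By Markov's inequality, for a larger $C$,
\[
\PP_\vartheta\big(\Omega\cap\{U(X_k)-U(x)-W_\vartheta>C\log N\}\big)\le N^{-s-2}.
\]
After one more increase of $C$, the corresponding probability for $\theta_j$ is at most $2N^{-s-2}$. Summing over the pairs $j<k$ completes the proof.
\end{proof}

We now bound the work. Two facts are used. An accepted move that does not lower $U$ much cannot change $F^*$ much more than it changes $F$, in the norm $|\cdot|_\Lambda$. Also, the relative sizes of all the updates to the error covariance sum to $O(\log N)$.

\begin{theorem}\label{th:stable}
Let $r_N=2+\max_{n\le N}(|X_n|+|\theta_n|)$. For all $\epsilon,s>0$,
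\[
\PP(r_N>N^\epsilon)=O(N^{-s}).
\]
In particular, $r_N=N^{o(1)}$ almost surely.
\end{theorem}

\begin{proof}
By (C1), $r_N$ is bounded by a polynomial in $\max_{n\le N}U(X_n)$. It therefore suffices to prove the probability bound for this maximum, with $\epsilon<\alpha$. The last assertion then follows from the Borel--Cantelli lemma.

With probability $1-O(N^{-s})$, the following hold up to time $N$:
\begin{itemize}
\item the conclusion of Theorem~\ref{th:work};
\item every accepted move has $a\ge N^{-s-1}$, and hence raises $U$ by at most $(s+1)\log N$;
\item if the proposal is bounded, every move has length at most $\frac\epsilon2\log N$.
\end{itemize}
Suppose that these hold and that $U$ exceeds $N^\epsilon$ by time $N$. We derive a contradiction for large $N$.

\emph{Levels.} Fix a small $\gamma\in(0,\frac12)$. Put $R_l=(1+\gamma)^lN^{\epsilon/2}$ and $L=\lfloor\epsilon\log N/(2\gamma)\rfloor$, so that $R_L\le N^\epsilon$. For $0\le l<L$, let $k_l$ be the first time that $U>R_{l+1}$, and let $j_l$ be the last earlier time that $U\le R_l$. The latter exists because $U(X_1)\le R_0$ for large $N$.

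Up to time $k_l$ we have $U(X_i)\le2R_l$, and hence $|X_i|\le N$. So~\eqref{eq:work} applies and gives
\begin{equation}\label{eq:need}
\sum_{j_l<i<k_l}w_i\ge\gamma R_l-C\log N\ge\tfrac12\gamma R_l .
\end{equation}
In case (i) this is already a contradiction, so we turn to case (ii). For $j_l<i<k_l$ we have $R_l<U(X_i)\le R_{l+1}$. The sets of indices in~\eqref{eq:need} are therefore disjoint for different $l$.

\emph{The work of one move.} Take such an $i$, and write $x=X_i$, $y=X_{i+1}$, $R=R_l$ and $\Lambda=(I+\xi_i)^{-1}\preceq I$. Assume $y\ne x$. By~\eqref{eq:l5},
\[
\ell(x,y)+\ell(y,x)=|\Delta|_\Lambda^2-\Delta^\top\Lambda\big(F(y)-F(x)\big)\ge\tfrac12|\Delta|_\Lambda^2-\tfrac12|F(y)-F(x)|^2 .
\]
Since $U(y)>R$, equation~\eqref{eq:a} bounds the left side by
\[
-2\log a(x,y)+U(x)-U(y)\le2(s+1)\log N+\gamma R .
\]
Hence $|\Delta|_\Lambda^2\le|F(y)-F(x)|^2+3\gamma R$. Also $|\Delta|_\Lambda\le|F^*(y)-F^*(x)|$. The pair $(x,y)$ is admissible in the definition of $\omega(2R)$, so for large $N$
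\[
|\Delta|_\Lambda^2\le\omega(2R)^2+3\gamma R\le4\gamma R .
\]
Replacing $\theta_i$ by $\theta_i^+$ replaces $\Lambda$ by
\[
\Lambda^+=\Lambda-\frac{\Lambda b_ib_i^\top\Lambda}{i+|b_i|_\Lambda^2}.
\]
With $\zeta_i=|b_i|_\Lambda^2/(i+|b_i|_\Lambda^2)$, we have $|u^\top(\Lambda-\Lambda^+)v|\le\zeta_i|u|_\Lambda|v|_\Lambda$ for all $u,v$. As $|F(x)|,|F(y)|\le2\sqrt R$, each of $\ell(x,y)$ and $\ell(y,x)$ changes by at most $\zeta_i\cdot2\sqrt{\gamma R}\cdot3\sqrt R$. Thus $w_i\le6\sqrt\gamma\,R\,\zeta_i$ by~\eqref{eq:a}, and~\eqref{eq:need} yields
\begin{equation}\label{eq:cost}
\sum_{j_l<i<k_l}\zeta_i\ge\sqrt\gamma/12 .
\end{equation}

\emph{The total available.} Define $\zeta_i$ by the same formula at every step, and let $A_i=i(I+\xi_i)$. Then $A_1=I$ and $A_{i+1}\succeq A_i+b_ib_i^\top$, so
\[
\frac{\det A_{i+1}}{\det A_i}\ge1+b_i^\top A_i^{-1}b_i=\frac1{1-\zeta_i}\ge e^{\zeta_i}.
\]
Take $k=k_{L-1}$. Since $|X_i|\le N$ for $i\le k$, we obtain $\sum_{i<k}\zeta_i\le\log\det A_k\le C_*\log N$, where $C_*$ does not depend on $\gamma$. On the other hand, summing~\eqref{eq:cost} over $l$ gives
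\[
\sum_{i<k}\zeta_i\ge\frac{L\sqrt\gamma}{12}\ge\frac{\epsilon\log N}{24\sqrt\gamma}-1 .
\]
If $\gamma$ is chosen with $\epsilon/(24\sqrt\gamma)>C_*$, these bounds are incompatible for large $N$.
\end{proof}

\subsection{Mixing of the fixed kernels}

However poor the reduced model is, sufficiently short moves are accepted. Together with (C2), this is enough for mixing.

\begin{theorem}\label{th:mix}
There are $c,C>0$ such that, if $r\ge2$ and $|x|,|\theta|\le r$, then
\[
\|K_\theta^t(x,\cdot)-\pi\|_{TV}\le\exp(-t^c)\qquad\text{for all }t\ge r^C .
\]
\end{theorem}

\begin{proof}
Write $K=K_\theta$. Fix a smooth probability density $\varphi$ supported in a closed ball $\mathcal O\subset\X$. Let $\rho\ge r$ and $\delta=\rho^{-C_1}$, with $C_1$ large. For measurable $f$ with $|f|\le1$, extended by zero outside $\X$, put
\[
f_\delta(u)=\int f\big((1-\delta)u+\delta v\big)\varphi(v)\,\dd v .
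\]
This function is smooth. Since $\int\nabla\varphi=0$, for $u\in\X$ we have
\[
\nabla f_\delta(u)=-\frac{1-\delta}\delta\int\big[f((1-\delta)u+\delta v)-Kf(u)\big]\nabla\varphi(v)\,\dd v .
\]
By the Cauchy--Schwarz inequality,
\[
|f_\delta(u)-Kf(u)|^2+|\nabla f_\delta(u)|^2\le C\delta^{-2}\int_{\mathcal O}\big[f((1-\delta)u+\delta v)-Kf(u)\big]^2\dd v .
\]
The right side is always at most $C\delta^{-2}$. If $|u|\le\rho$, the points $(1-\delta)u+\delta v$ lie in $\X$ and are close enough to $u$ for Lemma~\ref{lem:reg}(a), applied with $\rho$. The right side is then at most $\rho^C[K(f^2)(u)-(Kf(u))^2]$. The bracket has $\pi$-integral $\Var_\pi f-\Var_\pi Kf$. Using (C2), and (C1) on $\{|u|>\rho\}$, we find
\[
\Var_\pi Kf\le2\pi\big((Kf-f_\delta)^2\big)+2\Var_\pi f_\delta
\le\rho^{C_2}\big(\Var_\pi f-\Var_\pi Kf\big)+Ce^{-c\rho^\alpha}.
\]
Apply this to $f,Kf,K^2f,\dots$, all of which are bounded by $1$. It follows that
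\[
\Var_\pi K^tf\le(1+\rho^{-C_2})^{-t}+Ce^{-c\rho^\alpha}.
\]
The choice $\rho=t^{1/(2C_2)}$ gives $\Var_\pi K^tf\le\exp(-t^c)$ for $t\ge r^C$.

Now start the chain at $x$. By Lemma~\ref{lem:reg}(a) and the same use of convexity, $p_\theta(x,x)\le1-r^{-C}$. Decompose according to the time of the first move, and use~\eqref{eq:upper} if that move occurs within the first $\lceil t/2\rceil$ steps. This gives
\[
|K^tf(x)-\pi f|\le2(1-r^{-C})^{t/2}+Ct\,e^{U(x)}\big(\Var_\pi K^{\lfloor t/2\rfloor}f\big)^{1/2}.
\]
Since $U(x)\le r^C$, the result follows after adjusting the constants.
\end{proof}

Let $\mathcal P$ be the class of measurable functions $\psi_\theta(x)$ such that, for some $C$,
\[
|\psi_\theta(x)|\le r^C,\qquad|\psi_\theta(x)-\psi_{\theta'}(x)|\le r^C|\theta-\theta'|
\]
whenever $r\ge2$ and $|x|,|\theta|,|\theta'|\le r$. It is closed under sums and products.

\begin{lemma}\label{lem:poisson}
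If $\psi\in\mathcal P$, then $\pi\psi_\theta$, $K_\theta\psi_\theta$ and $\hat\psi_\theta=\sum_{t\ge0}(K_\theta^t\psi_\theta-\pi\psi_\theta)$ belong to $\mathcal P$. Moreover $\hat\psi_\theta-K_\theta\hat\psi_\theta=\psi_\theta-\pi\psi_\theta$.
\end{lemma}

\begin{proof}
The first two memberships follow from (C1) and Lemma~\ref{lem:reg}(b,c). If $|f(y)|\le M(1+|y|)^s$, then the Cauchy--Schwarz inequality, Lemma~\ref{lem:reg}(c) and Theorem~\ref{th:mix} give
\begin{equation}\label{eq:sum}
\sum_{t\ge0}|K_\theta^tf(x)-\pi f|\le M\sum_{t\ge0}\big(r(t+1)\big)^C\|K_\theta^t(x,\cdot)-\pi\|_{TV}^{1/2}\le Mr^C .
\end{equation}
This proves the bound on $\hat\psi$, the Poisson equation, and $\pi\hat\psi_\theta=0$.

Let $u=\hat\psi_\theta-\hat\psi_{\theta'}$ and
\[
f=u-K_\theta u=(\psi_\theta-\pi\psi_\theta)-(\psi_{\theta'}-\pi\psi_{\theta'})+(K_\theta-K_{\theta'})\hat\psi_{\theta'}.
\]
Then $\pi f=0$, and $|f(y)|\le r^C(1+|y|)^C|\theta-\theta'|$ by Lemma~\ref{lem:reg}(b). Since $K^t_\theta u\to\pi u=0$, we have $u=\sum_tK_\theta^tf$. Now~\eqref{eq:sum} gives the Lipschitz bound.
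\end{proof}

\subsection{Convergence of the adaptive chain}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Part 1.} Let $r=n^\eta$ with $\eta$ small, and let $T=\lceil r^C\rceil$ with $C$ from Theorem~\ref{th:mix}. From time $n-T$, couple ADA to the chain with the fixed kernel $K_{\theta_{n-T}}$. While $r_k\le r$, equation~\eqref{eq:update} gives $|\theta_k-\theta_{n-T}|\le Tr^C/n$. By Lemma~\ref{lem:reg}(b) and Theorem~\ref{th:mix},
\[
\|\PP(X_n\in\cdot)-\pi\|_{TV}\le2\PP(r_n>r)+T^2r^C/n+\exp(-T^c).
\]
By Theorem~\ref{th:stable}, this is $O(n^{-1+\epsilon})$ when $\eta$ is small enough.

\emph{Part 2.} Let $\psi\in\mathcal P$ and $D_k=\hat\psi_{\theta_k}(X_{k+1})-K_{\theta_k}\hat\psi_{\theta_k}(X_k)$. These are martingale differences. They have moments of all orders, by Lemma~\ref{lem:reg}(c) and induction on $k$. The Poisson equation gives
\begin{align*}
\sum_{k=1}^n\big[\psi_{\theta_k}(X_k)-\pi\psi_{\theta_k}\big]
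={}&\sum_{k=1}^nD_k+\hat\psi_{\theta_1}(X_1)-\hat\psi_{\theta_{n+1}}(X_{n+1})\\
&+\sum_{k=1}^n\big(\hat\psi_{\theta_{k+1}}-\hat\psi_{\theta_k}\big)(X_{k+1}).
\end{align*}
Since $|\theta_{k+1}-\theta_k|\le r_{k+1}^C/k$, the terms after the martingale total at most $r_{n+1}^C(1+\log n)=n^{o(1)}$ in absolute value. The conditional second and fourth moments of $D_k$ are at most $r_k^C=k^{o(1)}$. Hence $\sum_kk^{-1/2-\epsilon}D_k$ converges almost surely, and Kronecker's lemma gives
\begin{equation}\label{eq:lln}
\sum_{k=1}^n\big[\psi_{\theta_k}(X_k)-\pi\psi_{\theta_k}\big]=o(n^{1/2+\epsilon})\quad\text{a.s.}
\end{equation}
Part 2 is the case $\psi=g$.

\emph{Part 3.} We show that the variance is essentially determined by an initial part of the run of length $o(n)$. The entries of $\int H(x,y)K_\theta(x,\dd y)$ belong to $\mathcal P$. Let $h(\theta)\in\Theta$ be its $\pi$-mean. The function $h$ is locally Lipschitz, and it is bounded because $\pi K_\theta=\pi$. The martingale argument above also applies to $H(X_k,X_{k+1})$ minus its conditional mean. Together with~\eqref{eq:lln}, it gives
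\begin{equation}\label{eq:mean}
n\theta_n=\sum_{k<n}h(\theta_k)+O(n^{2/3})\quad\text{a.s.}
\end{equation}
So $\theta_n$ eventually lies in the compact convex set $\Theta_0=\{\theta\in\Theta:|\theta|\le1+\sup|h|\}$.

Let $n'=\lceil n/\log n\rceil$, and let $\tilde\theta_{n'}$ be the projection of $\theta_{n'}$ on $\Theta_0$. For $k\ge n'$, define $\tilde\theta_k\in\Theta_0$ by $(k+1)\tilde\theta_{k+1}=k\tilde\theta_k+h(\tilde\theta_k)$. By~\eqref{eq:mean}, the errors $E_k=k|\theta_k-\tilde\theta_k|$ satisfy
\[
E_k\le O(n^{2/3})+C\sum_{i=n'}^{k-1}E_i/i\qquad(n'\le k\le n).
\]
Gronwall's inequality gives $E_k=O(n^{2/3}(\log n)^C)$. Hence $\max_{n'\le k\le n}|\theta_k-\tilde\theta_k|\to0$ almost surely.

Take $\psi=g$ in the definition of $D_k$. Its conditional variance is $v_{\theta_k}(X_k)$, where
\[
v_\theta=K_\theta(\hat g_\theta^2)-(K_\theta\hat g_\theta)^2\in\mathcal P,\qquad\pi v_\theta=\sigma^2(\theta).
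\]
Thus $\sigma^2$ is continuous. It is also positive. Indeed, as $p_\theta(x,y)>0$ for $y\ne x$, the equality $\pi v_\theta=0$ would make $\hat g_\theta$, and hence $g$, constant a.e. Compactness of $\Theta_0$ now gives the bounds on $\overline\sigma_n$.

The quantity $s_n^2=\sum_{k=n'}^n\sigma^2(\tilde\theta_k)\ge cn$ is known at time $n'$. By the preceding estimates, and~\eqref{eq:lln} for $v$,
\[
\frac{s_n^2}{n\overline\sigma_n^2}\to1,\qquad\frac1{s_n^2}\sum_{k=n'}^nv_{\theta_k}(X_k)\to1\quad\text{a.s.}
\]
So $(D_k/s_n)_{n'\le k\le n}$ is a martingale difference array whose conditional variances sum to $1+o(1)$. Its conditional fourth moments sum to $o(1)$. These two properties imply that its sum converges in law to $\mathcal N(0,1)$ \cite[Corollary 3.1]{HH}. The omitted martingale $\sum_{k<n'}D_k$ has predictable variation $O(n')=o(n)$, so it is $o(\sqrt n)$ in probability. This proves the central limit theorem.

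In case (i), $\sigma^2$ depends only on $\nu$, and $\nu_n\to\pi H_1$ by Part 2.
\end{proof}

The conditions are easy to check in several common settings. The first case below is the compact setting of~\cite{CFO}, now with rates. The second allows a Gaussian prior whenever the observed quantities have physical bounds.

\begin{corollary}
Let $V$, $F$ and $F^*$ be polynomially Lipschitz. The conclusions of Theorem~\ref{th:main} hold for all five approximations in each of the following cases:
\begin{enumerate}
\item $\X$ is compact;
\item the prior is log-concave and $F$ is bounded;
\item the prior is log-concave, $F$ is affine and the proposal is bounded;
\item (C1) and (C2) hold, $F$ is globally Lipschitz and the proposal is bounded.
\end{enumerate}
The first two cases include the AM proposal without truncation.
\end{corollary}

\begin{proof}
Every log-concave probability density on $\R^d$ decays at least exponentially and satisfies $\Var f\le C\,\E|\nabla f|^2$~\cite{Bobkov}. Both properties survive multiplication of the density by a factor bounded away from $0$ and $\infty$. In the first three cases $\pi$ has this form, so (C1) and (C2) hold. Finally, $\omega(R)$ is $O(1)$ in the first two cases and $O(\log R)$ in the last two.
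\end{proof}

\section{An inverse problem on which the algorithm escapes}
\label{sec:ex}

We now show that $o(\sqrt R)$ in Theorem~\ref{th:main} cannot be replaced by any fixed multiple of $\sqrt R$.

\begin{theorem}\label{th:escape}
Let $\epsilon>0$ and $0<c_0\le c_1$. Take $\X=\R$, $V(x)=x^2/2$, and any proposal with $c_0\le Q\le c_1$. There exist $m$ and $F,F^*:\R\to\R^m$ satisfying (C1), (C2) and $\limsup_{R\to\infty}\omega(R)/\sqrt R\le\epsilon$, for which ADA with Approximation 5 and $X_1=0$ has
\[
\PP(X_n\to+\infty)>0 .
\]
Hence the law of $X_n$ does not converge to $\pi$, and the law of large numbers fails for $g=\mathbf 1_{(-\infty,0]}$.
\end{theorem}

The posterior will be a staircase. Climbing a step updates the error covariance so that the first stage rejects the move back. The updates rotate through many data coordinates, and the block lasts until the next step has been climbed.

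\begin{proof}
\emph{The model.} Set
\[
c_2=\frac1{14\sqrt{c_1}},\qquad c_3=\frac1{5\sqrt{c_0}},\qquad\chi=\frac{c_2}{c_3},\qquad\kappa=\min\Big\{\frac14,\frac\epsilon{13}\Big\}.
\]
Choose an integer $p\ge78/(\kappa^2\chi)$, and put $A=3p/(2\kappa^2c_2)$ and $m=p+1$. Let $e_*,e_1,\dots,e_p$ be an orthonormal basis of $\R^m$, with the index of $e_j$ read modulo $p$. For $j\ge1$ let
\[
f_j=\kappa\sqrt{j\log j},\qquad\beta_j=2f_j(1+p/j).
\]
Define $\Phi_j$ by $\Phi_j-\Phi_{j-1}=\log^+(\sqrt j\,\log j/A)$ for $j\ge2$. Then $\Phi_j\sim\frac12j\log j$, so we can choose $\Phi_1$ such that $2\Phi_{j-1}\ge5f_j^2+1$ for all $j\ge2$.

Define cells $I_1=(-\infty,\sqrt2-2^{-6}]$ and $I_j=[\sqrt j,\sqrt{j+1}-(j+1)^{-6}]$ for $j\ge2$. On $I_j$ put
\[
G=f_j(2e_j-e_{j+1}),\qquad B=\sum_{l\le j}\beta_le_l,\qquad\Phi=\Phi_j .
\]
Interpolate these three functions linearly across the gaps between cells, and let
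\[
F=G+\sqrt{2\Phi-|G|^2}\;e_*,\qquad F^*=F-B .
\]
Then $U=x^2/2+\Phi$. The expression under the root is at least $1$, so (C1) holds.

The function $\Phi$ is nondecreasing, and it is constant on $(-\infty,0]$. Hence $\int_t^\infty x\pi(x)\dd x\le\pi(t)$ for $t\ge0$, and similarly on the negative axis. Integrating
\[
(f(x)-f(0))^2\le|x|\,\Big|\int_0^xf'(t)^2\dd t\Big|
\]
against $\pi$ gives $\Var_\pi f\le\pi(f'^2)$, which is (C2).

On $\{U\le R\}$ we have $\sup|G|^2\le(10\kappa^2+o(1))R$, and everywhere $|F-\sqrt{2\Phi}\,e_*|\le2|G|$. Two points of $\{U\le R\}$ at distance at most $\log R$ are separated by $O(\sqrt R\log R)$ cells. Their values of $\Phi$ differ by $O(\sqrt R\log^2R)$, so their values of $\sqrt{2\Phi}$ differ by $o(\sqrt R)$. Therefore $\limsup\omega(R)/\sqrt R\le4\sqrt{10}\,\kappa<\epsilon$.

\emph{The error covariance.} Let $\Gamma_j$ be the sum of $\beta_l^2$ over $l\le j$ with $l\equiv j\pmod p$. Since $\beta_l^2-\beta_{l-1}^2\sim4\kappa^2\log l$,
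\begin{equation}\label{eq:Gamma}
\Gamma_j\sim\frac{2\kappa^2}p\,j^2\log j,\qquad\Gamma_j-\Gamma_{j-1}\sim\frac{2\Gamma_j}j .
\end{equation}
Call a path \emph{orderly} if it stays in the cells and its cell number increases by $0$ or $1$ at each step. Suppose that the path is orderly up to time $n$, that $X_n\in I_j$, and that
\begin{equation}\label{eq:window}
\chi/12\le n/\Gamma_j\le1/3 .
\end{equation}
The estimates that follow hold as $j\to\infty$, uniformly under these assumptions.

We have $n\xi_n=\sum_{l\le j}\beta_l^2e_le_l^\top$. So $\Lambda=(I+\xi_n)^{-1}$ is diagonal and $\Lambda e_*=e_*$. Put $\lambda=n/(n+\Gamma_j)\in[\chi/13,1/4]$. By~\eqref{eq:Gamma}, the eigenvalue of $\Lambda$ at $e_{j-r}$ is
\begin{equation}\label{eq:eig}
\Lambda_{j-r}=\frac n{n+\Gamma_{j-r}}=\lambda+\frac{2r\lambda(1-\lambda)}j+o(1/j),\qquad0\le r<p .
\end{equation}
We claim that at the next step:
\begin{enumerate}
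\item[(a)] the chain moves to $I_{j+1}$ with probability between $c_2A/(j\log j)$ and $c_3A/(j\log j)$;
\item[(b)] the path ceases to be orderly with probability $O(j^{-5})$.
\end{enumerate}
Write $\Psi_k=\Phi_k-\frac52f_k^2$. For $u\in I_i$ and $v\in I_k$, the definition of Approximation 5 gives
\begin{equation}\label{eq:cells}
\ell(v,u)=V(u)-V(v)+\Psi_i-\Psi_k+\tfrac12|G(u)+B(v)-B(u)|_\Lambda^2-\tfrac12|G(v)|_\Lambda^2 .
\end{equation}

\emph{Adjacent cells.} Let $k\in\{j,j+1\}$ and $i=k-1$. Then $0\le V(v)-V(u)\le1$. Twice the last two terms of~\eqref{eq:cells} equal
\begin{align*}
&4\Lambda_{k-1}f_{k-1}^2+\Lambda_k(\beta_k-f_{k-1})^2-4\Lambda_kf_k^2-\Lambda_{k+1}f_k^2\\
&\qquad=f_k^2\Big[4\Lambda_{k-1}-3\Lambda_k-\Lambda_{k+1}+\frac{\lambda(4p-3)}j+o(1/j)\Big].
\end{align*}
Here we used $f_{k-1}/f_k=1-1/(2j)+o(1/j)$. In~\eqref{eq:eig}, the indices $(k-1,k,k+1)$ correspond to $r=(1,0,p-1)$ when $k=j$, and to $r=(0,p-1,p-2)$ when $k=j+1$. It follows that
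\[
\frac{\ell(v,u)}{\log j}=-\frac{1-5\kappa^2}2+\frac{\kappa^2\lambda}2\big[4p-3-2(1-\lambda)t_k\big]+o(1),
\qquad t_j=p-5,\quad t_{j+1}=4p-5 .
\]

For $k=j$ the bracket exceeds $2p$. Since $\kappa^2\lambda p\ge6$, we get $\ell(v,u)\ge5\log j$. A proposal back to $I_{j-1}$ is therefore accepted with probability at most $j^{-5}$.

For $k=j+1$ the bracket is at most $\frac92-2p<0$, so $\ell(v,u)<0$. Exchanging $u$ and $v$ in~\eqref{eq:cells} gives $\ell(u,v)=-(2\lambda+o(1))f_k^2<0$. By~\eqref{eq:a},
\[
a(u,v)=e^{U(u)-U(v)}=e^{V(u)-V(v)}\frac A{\sqrt k\log k}.
\]
The cell $I_{j+1}$ has length $(1+o(1))/(2\sqrt j)$, and the proposal density on it is $(1+o(1))(2\pi Q)^{-1/2}$. As $5<2\sqrt{2\pi}$ and $2e\sqrt{2\pi}<14$, claim (a) follows.

\emph{Other cells and gaps.} Let $k-i\ge2$, with $k=j$ or $i=j$. All coefficients in
\[
G(u)+B(v)-B(u)=2f_ie_i+(\beta_{i+1}-f_i)e_{i+1}+\sum_{l=i+2}^k\beta_le_l
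\]
are nonnegative. Its squared length is thus at least $5f_i^2+4\sum_{l=i+2}^kf_l^2$, even if basis vectors repeat. On the span of $e_1,\dots,e_p$ we have $\lambda I\preceq\Lambda\preceq(\lambda+O(1/j))I$. So~\eqref{eq:cells} gives
\[
\ell(v,u)\ge2\lambda\sum_{l=i+2}^kf_l^2-O\big((k-i)\log k\big)-O(f_k^2/j).
\]
At least half of the indices in the sum are at least $k/2$, so the sum is at least $c(k-i)f_k^2$. Hence $\ell(v,u)\ge j$ for large $j$. By~\eqref{eq:a}, a proposal from $I_j$ to a nonadjacent cell is accepted with probability at most $e^{-j}$. For an upward move this uses $U(v)\ge U(u)$.

The gaps ending at points $\sqrt l$ with $l\ge j/2$ have total length $O(j^{-5})$. All other gaps lie at distance at least $\sqrt j/4$ from $X_n$. A gap is therefore proposed with probability $O(j^{-5})$. This completes the proof of (b).

\emph{Escape.} Take $j_0$ large and $n_0=\lceil\Gamma_{j_0}/6\rceil$. Since the transition density is positive, there is positive probability that the path is orderly and enters $I_{j_0}$ at time $n_0$. Condition on this event. Stop at the first later time that either orderliness or~\eqref{eq:window} fails.

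Use a separate sequence of independent uniform variables in each cell to decide whether the chain advances. By (a), this defines geometric variables $T_j^-\le T_j^+$, independent for different $j$, with means $j\log j/(c_3A)$ and $j\log j/(c_2A)$. Until stopping, the time spent in $I_j$ is at most $T_j^+$, and a completed stay lasts at least $T_j^-$. At orderly times up to and including the stopping time, $X_n\in I_j$ thus implies
\[
n_0+\sum_{l=j_0}^{j-1}T_l^-\le n\le n_0+\sum_{l=j_0}^jT_l^+ .
\]
By~\eqref{eq:Gamma} and the choice of $A$, the left side has mean at least $(\chi/6-o(1))\Gamma_j$, and the right side has mean $(1/6+o(1))\Gamma_j$. These estimates are uniform in $j\ge j_0$ as $j_0\to\infty$. By the H\'ajek--R\'enyi maximal inequality, the probability that either side ever differs from its mean by more than $\chi\Gamma_j/24$ is at most
\[
C\sum_{j\ge j_0}\frac{\Var T_j^-+\Var T_j^+}{\Gamma_j^2}=O(1/j_0).
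\]
Outside this event, \eqref{eq:window} cannot fail while the path is orderly.

Before stopping, the chain spends at most $\Gamma_j/3$ steps in $I_j$. By (b), the probability of stopping through loss of orderliness is at most $C\sum_{j\ge j_0}\Gamma_jj^{-5}$, which also tends to $0$ with $1/j_0$. So for large $j_0$ there is positive probability of never stopping. On that event every stay is finite, and $X_n\to+\infty$.
\end{proof}

\section{Discussion}
\label{sec:dis}

On an unbounded space, the validity of ADA depends on how the error model is learned. Under (C1) and (C2), averages over states are always safe. The average over transitions in Approximation 5 is safe when $\omega(R)=o(\sqrt R)$, and it can fail otherwise. In the example of Section~\ref{sec:ex}, Approximations 1--4 are all ergodic. So is every fixed kernel of Approximation 5, since the proof of Theorem~\ref{th:mix} does not use $\omega$. Along the escaping paths, $\xi_n$ stays bounded and its increments tend to zero. The failure would therefore not be detected by checking these two properties.

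Some questions remain open. We proved sharpness for bounded proposals only. With untruncated AM, the supremum in~\eqref{eq:omega} runs over a whole sublevel set, and we do not know whether a local condition would suffice. We have also treated only adaptation by running averages. The acceptance-rate tuning of scales in the grouped-components proposal of~\cite{CFO} is not of this form, and it is not covered. Finally, our constants depend on the dimension and on the reduced model, so the results establish validity and asymptotic rates but do not quantify the speed-up over standard Metropolis--Hastings.

\end{document}
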